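# Global minimization of randomly perturbed semilinear parabolic control problems in linear expected time by coarsening in space and time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the cG(1)dG(0) discretization of distributed control problems for semilinear heat equations and systems on arbitrarily long time intervals. The nonlinearity has bounded derivatives of orders one to three and need not be monotone. No smallness or second order condition is imposed, so the problem may be nonconvex. The desired state is uniformly bounded on unit time intervals and carries independent uniform noise, of arbitrarily small fixed amplitude, on the cells of a fixed and sufficiently fine space-time grid. We prove that the discrete global minimizer is almost surely unique, and that truncating the problem at time distance $r$ changes it by $O(e^{-c\sqrt r})$ in the mean. We then construct a multilevel method that computes it with mean error $(k+h)^q$ on every unit interval, for any fixed $q$, at the expected cost of a bounded number of heat solves. The bound is independent of the horizon, the time step $k$ and the mesh size $h$. For monotone nonlinearities with box constraints and noise in the control cost we obtain almost linear cost. The constants depend on the regularization parameter, the nonlinearity and the noise, and are very large.

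**KEYWORDS**

Multigrid; PDE-constrained optimization; semilinear parabolic equations; global optimization; smoothed analysis

## 1. Introduction

This article is concerned with the cost of computing a *global* solution of

$$\min_{y,u}\ J(y,u)=\frac12\int_Q|y-y_d|^2\,dx\,dt+\frac\beta2\int_Q|u|^2\,dx\,dt \tag{1}$$

subject to

$$\partial_ty-\Delta y+g(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=0. \tag{2}$$

The domain $\Omega\subset\mathbb R^d$, $d=2,3$, is a convex polytope, $Q=\Omega\times(0,T)$, $T\in\mathbb N$, and $\beta>0$ is arbitrary. Functions may be vector valued, so reaction-diffusion systems are included. We assume that $g\in C^3$, that $g(0)=0$, and that $g',g'',g'''$ are bounded. The uncontrolled dynamics may be unstable.

Problem (1)–(2) is also a model of weak-constraint variational data assimilation, with $y_d$ the observations and $u$ the model error. Long horizons are of current interest in assimilation [10], and secondary minima are a known obstacle to using them [17]. Even global minimizers of semilinear tracking problems need not be unique [16].

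For $g=0$, Drăgănescu and Hajghassem [6], building on [9, 5], showed that the reduced Hessian is close to $\beta I$ on the complement of a space that is coarse in both space and time. As a result, their method needs fewer high-resolution solves as the mesh is refined. They name semilinear equations and control constraints as further targets, and note that their theory does not address the dependence on $T$. We ask whether a few high-resolution solves can still suffice when the problem is nonconvex, the horizon is long, and the global minimizer is wanted.

Multigrid solvers for nonlinear control problems [19, 22] compute stationary points. Global optimality of such a point can be certified when the adjoint is small, as shown for elliptic problems in [1]. Branch-and-bound methods in function spaces [11], and methods for problems with few nonconvex directions [21], have cost bounds that are exponential in the number of relevant directions. Here that number grows with $T$. Decay of sensitivity in time, which allows a long horizon to be split, is known locally, under smallness or uniform second order conditions [8, 14].

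We replace such conditions by a small random perturbation of arbitrary data, as in smoothed analysis [20, 2]. The closest precedent for our decay estimate is the theory of minimizers of randomly forced Lagrangian systems on tori [7, 12]. In our setting the state space has no bounded dimension, the noise is linear and of finite rank per unit time, and it may be far too weak to cancel the time-dependent deterministic data.

Our main results are Theorems 3.1 and 3.2, both for the discrete problem under the noise model of Assumption (N) below. The first shows that the global minimizer is determined locally in time. The second shows that it can be computed, with mean local error equal to any fixed power of $k+h$, at the expected cost of $O(1)$ heat solves, uniformly in $T$. We know of no earlier global method with this complexity. Theorem 4.1 gives an almost linear bound for monotone equations with box constraints.

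The proof has three parts.

1. The approximation property behind [6] confines all nonconvexity to a fixed space-time grid. Because this grid is coarse in time as well as space, the problem reduces *exactly* to a chain with a fixed number of unknowns per unit time.
2. The noise makes this chain forget its end conditions.
3. On a short piece of the chain, the nearly optimal points occupy on average at most $e$ cubes at every resolution. A hierarchical search therefore needs only a few fine-grid corrections.

Section 2 derives the coarse problem. Section 3 presents and analyzes the method. Control constraints are treated in Section 4, and Section 5 discusses limitations.

## 2. Problem description and background

### 2.1. The discrete problem

Let $\mathbb T=\{1,\dots,T\}$, and call $Q_i=\Omega\times(i-1,i]$ the $i$th *slab*. A *window* is an interval $W\subset\mathbb T$. The problem on $W$ is (1)–(2) posed on the slabs of $W$, with zero initial state. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the space-time $L^2$ norm and inner product on the window at hand. The norms of $L^2(Q_i)$ and $L^2(\Omega)$ are $\|\cdot\|_i$ and $\|\cdot\|_\Omega$. Subscripts $W$ are dropped when possible.

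The *base grid* has time step $K$, with $1/K\in\mathbb N$, and a simplicial mesh of size $H$. Let $\pi$ be the $L^2$-projection onto the functions that are constant on its cells. Using normalized indicator functions as a basis, we identify these functions with vectors $x=(x_i)_{i\in W}$, $x_i\in\mathbb R^n$, with Euclidean norm $|\cdot|$. The desired state is

$$y_d=\bar y_d+\xi,\qquad \|\bar y_d\|_i\le R,\qquad \xi_i\in[-\sigma,\sigma]^n,\qquad 0<\sigma\le n^{-1/2}, \tag{3}$$

where $\bar y_d$ is deterministic.

The *fine grid* $(k,h)$ results from uniform refinements of the base grid, with quasi-uniform spatial meshes. No relation between $k$ and $h$ is required. Let $\mathcal Y$ be the cG(1)dG(0) space [13] with zero boundary values, and let $N$ be its dimension on $\mathbb T$. Let $P$ be the $L^2$-projection onto $\mathcal Y$, let $A_h$ be the discrete Dirichlet operator $-\Delta_h$, and put $\partial_ky^m=(y^m-y^{m-1})/k$ with $y^0=0$. The discrete problem is to minimize $J$ over $\mathcal Y\times\mathcal Y$ subject to

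$$\partial_ky+A_hy+Pg(y)=u. \tag{4}$$

Let $\mathcal K=(\partial_k+A_h)^{-1}P$ be the discrete heat solution operator. The solutions of (4) are parametrized by $w\in\mathcal Y$ through

$$y=\mathcal Kw,\qquad u=w+Pg(y). \tag{5}$$

Up to a constant, the cost is $\hat J(w)-\xi\cdot\pi\mathcal Kw$, where

$$\hat J(w)=\tfrac12\|\mathcal Kw-\bar y_d\|^2+\tfrac\beta2\|w+Pg(\mathcal Kw)\|^2 .$$

This functional can be nonconvex. Suppose that (4) with $u=0$ has two steady states whose midpoint is not steady. Trajectories that reach these states at time 1 and stay there cost $O(\beta+T)$, whereas their average costs at least a multiple of $\beta(T-1)$.

Constants $C,c>0$ depend on $\Omega,g,\beta,R$ and the mesh regularity. From Section 2.3 on they may also depend on the base grid and $\sigma$. They never depend on $T,W,k,h$ or the requested accuracy.

Put $[y]_i=\max_{t\in(i-1,i]}\|\nabla y(t)\|_\Omega$. By Sobolev embedding, $\|y\|_{L^p(Q_i)}\le C[y]_i$ for $p\le6$.

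**Lemma 2.1.** *There is $\alpha_0>0$ such that $y=\mathcal Kv$ satisfies*

$$\|\partial_ky\|^2+\|A_hy\|^2\le\|v\|^2,\qquad [y]_i\le C\sum_{j\le i}e^{-\alpha_0(i-j)}\|v\|_j, \tag{6}$$

$$\|y-\pi y\|\le C(K+H)\|v\|. \tag{7}$$

*In particular, $\sum_i[y]_i^2\le C\|v\|^2$.*

**Proof.** The first bound follows from $(\partial_ky,A_hy)\ge0$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $\Omega$. Testing with $A_hy^m$ gives

$$(1+k\lambda_1)\|\nabla y^m\|_\Omega^2\le\|\nabla y^{m-1}\|_\Omega^2+k\|(Pv)^m\|_\Omega^2 .$$

Since $(1+k\lambda_1)^{1/k}\ge1+\lambda_1$, the second bound holds with $\alpha_0=\frac12\ln(1+\lambda_1)$. Poincaré's inequality on the cells gives $\|y-\pi y\|\le K\|\partial_ky\|+CH\|\nabla y\|$, hence (7). $\square$

**Lemma 2.2.** *On every window, global minimizers exist and lie in*

$$\mathcal B=\{w\in\mathcal Y:\ \|w\|_i\le\rho\text{ for all }i\},\qquad\rho=\rho(g,\beta,R).$$

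**Proof.** We use the hole-filling argument of regularity theory. Put $e_j=\|y\|_j^2+\|w\|_j^2$, with $e_j=0$ outside the window. The cost on slab $j$ lies between $ce_j-C$ and $C(e_j+1)$. This gives coercivity and existence.

Fix a minimizer and an index $i$, and let $S_r=\sum_{|j-i|\le r}e_j$. For $r\ge2$ let $\psi(t)$ be continuous, zero on the slabs $|j-i|<r$, one on the slabs $|j-i|>r$, and linear on the other two. The state $\psi(t_m)y^m$ corresponds to

$$\tilde w^m=\psi(t_m)w^m+k^{-1}\big(\psi(t_m)-\psi(t_{m-1})\big)y^{m-1}.$$

Its cost is unchanged on the outer slabs. It is at most $C$ on each inner slab, and at most $C(1+e_j+e_{j-1})$ for $j=i\pm r$. Minimality gives $S_{r-2}\le S_r\le Cr+C(S_{r+1}-S_{r-2})$. Thus $S_{r-2}\le\vartheta S_{r+1}+Cr$ with a fixed $\vartheta<1$. The sequence $S_r$ is eventually constant, so iteration over $r=2,5,8,\dots$ yields $S_0\le C$. $\square$

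### 2.2. Two-grid convexity

**Proposition 2.3.** *There are $\mu\ge1$ and $\kappa>0$, independent of the base grid, such that if $K+H\le\kappa$, then*

$$\tfrac\beta4\|v\|^2\le\hat J''(w)(v,v)+\mu|\pi\mathcal Kv|^2\le C\|v\|^2\qquad\forall w\in\mathcal B,\ v\in\mathcal Y. \tag{8}$$

**Proof.** With $y,u$ as in (5) and $z=\mathcal Kv$,

$$\hat J''(w)(v,v)=\|z\|^2+\beta\|v+Pg'(y)z\|^2+\beta\big(u,Pg''(y)(z,z)\big). \tag{9}$$

On $\mathcal B$ we have $\|u\|_i\le C$. Interpolating $L^4$ between $L^2$ and $L^6$, we bound the modulus of the last term by

$$C\sum_i\|z\|_{L^4(Q_i)}^2\le C\sum_i\|z\|_i^{1/2}[z]_i^{3/2}\le C\|z\|^{1/2}\|v\|^{3/2}.$$

The upper bound in (8) follows. Young's inequality gives $\hat J''(w)(v,v)\ge\frac\beta2\|v\|^2-\mu\|z\|^2$ for some $\mu\ge1$. Finally, $\|z\|^2\le|\pi z|^2+C\kappa^2\|v\|^2$ by (7), and we choose $\kappa$ with $C\mu\kappa^2\le\beta/4$. $\square$

The following hypothesis is in force from now on.

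**Assumption (N).** *The base grid is fixed and satisfies $K+H\le\kappa$. The desired state has the form (3), and the $nT$ coordinates of $\xi$ are independent and uniformly distributed on $[-\sigma,\sigma]$.*

### 2.3. The coarse problem

For $x\in(\mathbb R^n)^W$ define

$$G_W(w;x)=\hat J_W(w)+\tfrac\mu2|\pi\mathcal K_Ww-x|^2,\qquad F_W(x)=\min_{w\in\mathcal B}G_W(w;x),$$

$$\Phi_W(x)=F_W(x)-\xi\cdot x .$$

By (8), the inner problem has a unique minimizer $w_W(x)$, and the projected gradient method converges to it at a uniform linear rate. The function $F_W$ is deterministic, $F_W-\frac\mu2|x|^2$ is concave, and

$$\nabla F_W(x)=\mu\big(x-\pi\mathcal K_Ww_W(x)\big). \tag{10}$$

Minimizing first over $x$ gives $x=\pi\mathcal Kw+\xi/\mu$ and

$$\min_x\Phi_W=\min_{w\in\mathcal B}\big(\hat J_W(w)-\xi\cdot\pi\mathcal K_Ww\big)-\frac{|\xi|^2}{2\mu}. \tag{11}$$

Hence $x\mapsto w_W(x)$ maps the global minimizers of $\Phi_W$ bijectively onto those of the control problem.

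Choose $R_0$ with $|(\pi\mathcal Kw)_i|\le R_0$ on $\mathcal B$, and put $R_1=2(R_0+1)$. All minimizers of $\Phi_W$ lie in the cube $\mathcal X_W=[-R_1,R_1]^{n|W|}$.

**Lemma 2.4.** *There is $\alpha>0$ with the following property. Let $V\subset W$ be windows, $x\in\mathcal X_W$, $x'\in\mathcal X_V$, and $d_i=\operatorname{dist}(i,W\setminus V)\in(0,\infty]$. Let $w=w_W(x)$ and $w'=w_V(x')$ have states $y$ and $y'$. Then for $i\in V$*

$$\|w-w'\|_i+\|y-y'\|_i+|\nabla_iF_W(x)-\nabla_iF_V(x')|\le C\Delta_i, \tag{12}$$

*where $\Delta_i=\sum_{j\in V}e^{-\alpha|i-j|}|x_j-x_j'|+e^{-\alpha d_i}$.*

**Proof.** Put $v=w|_V-w'$. Since $\mathcal B$ is a product over slabs, the two optimality conditions give, for each $j\in V$,

$$\big((\mathcal Hv)_j+b_j,\ v_j\big)\le0, \tag{13}$$

where derivatives are taken in $w$ and

$$\mathcal H=\int_0^1\nabla^2G_V(w'+tv;x')\,dt,\qquad b_j=\nabla_jG_W(w;x)-\nabla_jG_V(w|_V;x').$$

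By (8), $\mathcal H\ge\beta/4$. By (6) and the polarized form of (9), its blocks satisfy $\|\mathcal H_{jl}\|\le Ce^{-\alpha_0|j-l|/2}$.

To bound $b_j$, take $\phi\in\mathcal Y$ of norm one supported in slab $j$, and put $z=\mathcal K\phi$. By causality, $z$ is the same on $V$ for both windows. Slab $l$ contributes to the derivative of $G$ in direction $\phi$ the amount

$$\int_{Q_l}(y-\bar y_d)\cdot z+\beta u\cdot(\phi+g'(y)z)+\mu(\pi y-x)\cdot z .$$

For $l\in W\setminus V$ its modulus is at most $Ce^{-\alpha_0|l-j|}$. For $l\in V$, (6) gives $[\mathcal K_Ww-\mathcal K_V(w|_V)]_l\le Ce^{-\alpha_0d_l}$. By Hölder's inequality with exponents $2,4,4$, the contributions for the two windows then differ by at most $C(e^{-\alpha_0d_l}+|x_l-x_l'|)e^{-\alpha_0|l-j|}$. Therefore

$$\|b_j\|\le C\sum_{l\in V}e^{-\alpha_0|j-l|}|x_l-x_l'|+Ce^{-\alpha_0d_j/2}. \tag{14}$$

We now use exponential weights as in [3]. Let $\omega$ be multiplication by $\omega_j=e^{-\alpha|i-j|}$. Schur's test gives

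$$\|\omega\mathcal H\omega^{-1}-\mathcal H\|\le C\sum_{l\in\mathbb Z}e^{-\alpha_0|l|/2}(e^{\alpha|l|}-1)\le\beta/8$$

for a sufficiently small $\alpha\le\alpha_0/4$. Multiplying (13) by $\omega_j^2$ and summing, we obtain

$$\|v\|_i\le\|\omega v\|\le\frac8\beta\sum_j\omega_j\|b_j\|\le C\Delta_i .$$

The other two bounds follow from (6), (10) and $\Delta_j\le e^{\alpha|i-j|}\Delta_i$. $\square$

Decay of interactions does not by itself localize minimizers. For the chain $\sum(x_i^2-1)^2+\sum(x_{i+1}-x_i)^2$, an arbitrarily small linear term at one end decides the sign of the minimizer everywhere. The noise will exclude this behavior.

## 3. The multigrid method

### 3.1. The algorithm and the main results

A *sweep* is one application of $\mathcal K$ or $\mathcal K^*$ on $\mathbb T$, together with a bounded number of vector operations and projections of nonlinear terms. The same work on a window $W$ counts as $|W|/T$ sweeps. We take arithmetic, integration and heat solves to be exact. As in [6, Section 3.3.3], a sweep is charged a cost proportional to the number of unknowns of its grid.

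We first describe the search on a window with $L$ slabs. Put

$$\nu=nL,\qquad C_0=R_1\sqrt{8\mu}/\sigma,\qquad s_l=2^{1-l}R_1,\qquad\eta_l=\big(s_l/(C_0\nu)\big)^2 .$$

For a box $D\subset\mathcal X_W$, the routine $\mathrm{MIN}(D,\tau)$ of Lemma 3.7 returns a number within $\tau$ of $\min_D\Phi_W$. It also supplies a point of $D$ where $\Phi_W$ exceeds that number by at most $\tau$.

**Algorithm 1** (search on a window)

1. Draw $t$ uniformly from $[0,s_0)^\nu$, independently of $\xi$, and set $\mathcal L=\{\mathcal X_W\}$.
2. For $l=0,\dots,l_*$, with $\tau=\eta_l/4$:
   - (a) Let $U=\min_{D\in\mathcal L}\mathrm{MIN}(D,\tau)$, and let $\tilde x$ be the associated point.
   - (b) For each of the $\nu$ coordinates in turn, cut the boxes of $\mathcal L$ in that coordinate along the lattice $t+s_l\mathbb Z^\nu$. Keep only the pieces $D$ with $\mathrm{MIN}(D,\tau)\le U+2\tau$.
3. Return an element of $\mathcal B$ within distance $2s_{l_*}$ of $w_W(\tilde x)$.

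Given an accuracy $\varepsilon$, divide $\mathbb T$ into intervals of $r=\lceil C\ln^2\varepsilon^{-1}\rceil$ slabs, the last possibly shorter. Enlarge each by $r$ slabs on both sides within $\mathbb T$, and run Algorithm 1 there. Keep the results on the original intervals and join them into $\tilde w$. Formula (5) then gives a pair $(\tilde y,\tilde u)$ that satisfies (4) exactly.

**Theorem 3.1.** *Under Assumption (N), the discrete problem on each window $W$ has almost surely a unique global minimizer $(y^W,u^W)$. Let $(y^*,u^*)$ be the one for $\mathbb T$. If $i\in W$ and $\operatorname{dist}(i,\mathbb T\setminus W)>r$, then*

$$\mathbb E\big(\|y^W-y^*\|_i+\|u^W-u^*\|_i\big)\le Ce^{-c\sqrt r}.$$

**Theorem 3.2.** *Let Assumption (N) hold.*

*(a) For $0<\varepsilon\le10^{-2}$, the method with suitable $l_*$ achieves*

$$\max_{i\in\mathbb T}\ \mathbb E\big(\|\tilde y-y^*\|_i+\|\tilde u-u^*\|_i\big)\le\varepsilon \tag{15}$$

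*at an expected cost of at most $\Gamma(\varepsilon)=\exp\big(C(\ln\ln\varepsilon^{-1})^2\big)$ sweeps.*

*(b) Let $q\ge1$ and $\delta=k+h$. There is $\delta_0>0$, independent of $T,k,h$, such that for $\delta\le\delta_0$ the two-grid version of Section 3.4 achieves (15) with $\varepsilon=\delta^q$. It uses on average at most $c_*q$ fine-grid sweeps, with $c_*$ an absolute constant, and $O(\delta N)$ further operations.*

*Consequently, for fixed $q$, accuracy $(k+h)^q$ in (15) costs $O(N)$ operations on average, uniformly in $T,k,h$.*

The last assertion follows from (b) for $\delta\le\delta_0$ and from (a) otherwise. By Markov's inequality, the choice $\varepsilon=\varepsilon_1\varepsilon_2/T$ gives the *entire* global minimizer to $L^2(Q)$-accuracy $\varepsilon_1$ with probability at least $1-\varepsilon_2$.

### 3.2. Localization in time

#### 3.2.1. Quadratic growth

The first lemma is a weighted form of the contact set argument behind Jensen's lemma [4, Appendix]. Its lower bound on the probability remains useful when the sum of the weights is large.

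**Lemma 3.3.** *Let $0<\omega_j\le1$ for $j\in W$, and put $c_0=\sigma/(2R_1)$. With probability at least $\exp(-n\sum_j\omega_j)$ there is a point $x^W$ with*

$$\Phi_W(x)\ge\Phi_W(x^W)+\frac{c_0}2\sum_j\omega_j|x_j-x_j^W|^2\qquad\forall x. \tag{16}$$

*In particular, the minimizer of $\Phi_W$ is almost surely unique.*

**Proof.** Let $\Lambda$ be multiplication by $c_0\omega_j\le\mu/2$, and set

$$Z=\prod_j\big[-\sigma(1-\omega_j/2),\ \sigma(1-\omega_j/2)\big]^n .$$

For $\zeta\in Z$ let $X$ be any minimizer of the coercive function $F_W(x)-\frac12x\cdot\Lambda x-\zeta\cdot x$. Its stationarity condition and (10) give $|X_j|\le R_1$. Hence $\xi=\zeta+\Lambda X$ lies in $[-\sigma,\sigma]^{n|W|}$. For this $\xi$, completing the square gives (16) with $x^W=X$. Let $\Xi$ be the compact set of all $\xi$ obtained in this way.

Comparing two minimizers shows that $(X-X')\cdot(\zeta-\zeta')\ge0$. In the Euclidean norm $|a|_*^2=a\cdot\Lambda^{-1}a$, this implies $|\xi-\xi'|_*\ge|\zeta-\zeta'|_*$. Thus $\xi\mapsto\zeta$ is a well-defined 1-Lipschitz map of $\Xi$ onto $Z$, and $\operatorname{vol}\Xi\ge\operatorname{vol}Z$. It follows that

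$$\mathbb P(\Xi)\ge\prod_j(1-\omega_j/2)^n\ge\exp\Big(-n\sum_j\omega_j\Big).$$

Letting all weights tend to zero proves uniqueness. $\square$

We write $x^W$ for the minimizer from now on.

**Lemma 3.4.** *Let $S\subset V\subset W$ be windows. Put $v=x^W|_V-x^V$, and let $v^S$ equal $v$ on $S$ and zero elsewhere. Each of the numbers $\Phi_V(x^V+v^S)-\Phi_V(x^V)$ and $\Phi_W(x^W-v^S)-\Phi_W(x^W)$ is at most*

$$C\sum_{i\in S}|v_i|\Big(\sum_{j\in V\setminus S}e^{-\alpha|i-j|}|v_j|+e^{-\alpha d_i}\Big). \tag{17}$$

**Proof.** Both numbers are nonnegative, and their sum is

$$\int_0^1\sum_{i\in S}\Big(\nabla_iF_V(x^V+tv^S)-\nabla_iF_W\big(x^W-(1-t)v^S\big)\Big)\cdot v_i\,dt .$$

The two arguments agree on $S$ and differ by $v$ on $V\setminus S$. Apply (12). $\square$

#### 3.2.2. Windows that separate past from future

The next result is the central step. With a probability that does not deteriorate with its length, a window forces the minimizers of *all* larger windows to be exponentially close at one place.

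**Proposition 3.5.** *There are $\ell\in\mathbb N$ and $p>0$ with the following property. For every $M\ge1$ and every window $V$ with $2M\ell+1$ slabs, there is an event of probability at least $p$, depending only on $\xi|_V$, on which some $o\in V$ satisfies*

$$\sum_{j\in V}e^{-\alpha|j-o|}|x_j^W-x_j^V|^2+\sum_{j\in\mathbb Z\setminus V}e^{-\alpha|j-o|}\le C2^{-pM}\qquad\text{for all }W\supset V. \tag{18}$$

**Proof.** Relabel $V=\{-M\ell,\dots,M\ell\}$. For $W\supset V$ put $v=x^W|_V-x^V$ and

$$a_s=\sum_{|j|=s}|v_j|^2\quad(0\le s\le M\ell),\qquad a_{M\ell+1}=1,\qquad E(r)=\sum_se^{-\alpha|s-r|}a_s .$$

Then $E(r)\le C$. Apply Lemma 3.4 with $S=\{|j|\le r\}$, where $r\le M\ell$. For $|i|\le r<|j|$ we have $|i-j|\ge(r-|i|)+(|j|-r)$ and $d_i\ge M\ell+1-|i|$. The Cauchy–Schwarz inequality gives

$$\Phi_V(x^V+v^S)-\Phi_V(x^V)\le CE(r). \tag{19}$$

For $m=1,\dots,M$ let $A_m=\{(m-1)\ell+1,\dots,m\ell\}$. Call $m$ *good* if (16) holds on $V$ with the weights $\omega_j=e^{-\alpha\operatorname{dist}(|j|,A_m)}$. This property depends only on $\xi|_V$.

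Let $m$ be good and $m\ell\le r\le M\ell$. By (16) and (19), $\sum_{s\le r}\omega_sa_s\le CE(r)$. For $s>r$ we have $\omega_s\le e^{-\alpha(s-r)}$, so that $\sum_{s>r}\omega_sa_s\le E(r)$. Hence

$$\sum_{r'\in A_m}E(r')\le C\sum_s\omega_sa_s\le C_1E(r), \tag{20}$$

where $C_1$ is independent of $\ell$ and $M$. Fix $\ell\ge2C_1$. Then some $r'\in A_m$ has $E(r')\le E(r)/2$.

The weights sum to at most $2\ell+C$. By Lemma 3.3, each $m$ is good with probability at least $2p:=e^{-n(2\ell+C)}$. These events need not be independent. However, the number $M_g\le M$ of good indices satisfies

$$2pM\le\mathbb EM_g\le pM+M\,\mathbb P(M_g\ge pM).$$

So the event $\{M_g\ge pM\}$ has probability at least $p$.

On this event let $m_0$ be the smallest good index, and put $o=m_0\ell$. This choice does not depend on $W$. Start at $r=M\ell$ and move inward, halving $E$ at each good index larger than $m_0$. A final use of (20) gives $E(o)\le C2^{-pM}$. Since $|j-o|\ge\big||j|-o\big|$ and $a_{M\ell+1}=1$, both sums in (18) are at most $CE(o)$. $\square$

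**Proof of Theorem 3.1.** Uniqueness follows from Lemma 3.3 and (11). We may assume that $r$ is an integer and $r\ge3\ell$. Put

$$M=\big\lfloor\sqrt{r/(3\ell)}\big\rfloor,\qquad \eta=2^{-pM},\qquad v=x^{\mathbb T}|_W-x^W .$$

On each side of $i$ on which $\mathbb T\setminus W$ is nonempty, $W$ contains $M$ disjoint windows of $2M\ell+1$ slabs. Their events from Proposition 3.5 are independent. With probability at least $1-2(1-p)^M$, one event occurs on each such side, and it supplies a point $o_-<i$ or $o_+>i$. Applying (18) to both $W$ and $\mathbb T$, and using that $v$ is bounded, we get

$$\sum_{j\in W}e^{-\alpha|j-o_\pm|}|v_j|^2+\sum_{j\notin W}e^{-\alpha|j-o_\pm|}\le C\eta .$$

Let $S=\{o_-,\dots,o_+\}$, extended to the end of $\mathbb T$ on a side where no point was needed. Apply Lemma 3.4 to $S\subset W\subset\mathbb T$. Every interaction in (17) crosses $o_-$ or $o_+$, and its exponential weight factors there. By Cauchy–Schwarz,

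$$\Phi_{\mathbb T}(x^{\mathbb T}-v^S)-\Phi_{\mathbb T}(x^{\mathbb T})\le C\eta .$$

Now use Lemma 3.3 on $\mathbb T$ with $\omega_j=\eta^{1/3}e^{-\alpha|j-i|}$. Outside a further event of probability at most $C\eta^{1/3}$, it gives $|v_i|\le C\eta^{1/3}$. Therefore

$$\mathbb E|v_i|\le C\eta^{1/3}+C(1-p)^M\le Ce^{-c\sqrt r}.$$

The same bound, with a smaller $c$, holds at all $j\in W$ with $|j-i|\le r/2$. The theorem follows from (12) and (5). $\square$

### 3.3. Analysis of the search

Let $\mathcal S_\eta=\{x\in\mathcal X_W:\Phi_W(x)\le\min\Phi_W+\eta\}$. A direct count of the cubes meeting this set would lose a factor exponential in $\nu$. Passing to the convex hull avoids the loss.

**Lemma 3.6.** *Consider a lattice of cubes of side $s$, shifted uniformly at random and independently of $\xi$. The expected number of cubes meeting $\mathcal S_\eta$ is at most $(1+C_0\sqrt\eta/s)^\nu$.*

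**Proof.** Let $\mathcal C(\xi)=\operatorname{conv}\mathcal S_\eta$ and $F^*(\xi)=-\min\Phi_W$. For $x\in\mathcal S_\eta$ and all $\zeta$,

$$F^*(\zeta)\ge F^*(\xi)+(\zeta-\xi)\cdot x-\eta. \tag{21}$$

This inequality is affine in $x$, so it holds on $\mathcal C(\xi)$. By (11), $F^*-|\xi|^2/(2\mu)$ is convex.

Let $I$ be a set of coordinates and $\Pi_I$ the corresponding projection. Suppose that $\xi$ and $\xi'$ agree outside $I$, and that $x\in\mathcal C(\xi)$ and $x'\in\mathcal C(\xi')$ agree on $I$. Then $(\xi-\xi')\cdot(x-x')=0$. Adding the two instances of (21) at $\zeta=(\xi+\xi')/2$ gives

$$\frac{|\xi-\xi'|^2}{4\mu}\le F^*(\xi)+F^*(\xi')-2F^*(\zeta)\le2\eta .$$

Thus, conditionally on the noise outside $I$, a given point lies in $\Pi_I\mathcal C$ with probability at most $(\sqrt{8\mu\eta}/(2\sigma))^{|I|}$. Integrating over $[-R_1,R_1]^I$ yields

$$\mathbb E\operatorname{vol}_{|I|}(\Pi_I\mathcal C)\le(C_0\sqrt\eta)^{|I|}. \tag{22}$$

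Averaged over the shift, the number of cubes meeting $\mathcal C$ is

$$s^{-\nu}\operatorname{vol}\big(\mathcal C+[0,s]^\nu\big)=\sum_Is^{-|I|}\operatorname{vol}_{|I|}(\Pi_I\mathcal C),$$

where the empty set $I$ contributes 1. This identity follows by induction: adding a coordinate segment of length $s$ to a compact convex set increases its volume by $s$ times the volume of its projection along that coordinate. Insert (22) and use the binomial theorem. $\square$

The routine MIN uses dynamic programming in time. Combining dynamic programming with successive refinement goes back at least to [18].

**Lemma 3.7.** *Let $D\subset\mathcal X_W$ be a box with sides at most $s$, and let $\tau=\gamma s^2$ with $0<\gamma\le1/2$. Then $\mathrm{MIN}(D,\tau)$ can be realized with at most $\exp(C\ln^2(L/\gamma))$ operations and evaluations of $\Phi_W$ in $D$, each to accuracy $\tau/(12L)$.*

**Proof.** Divide every side of $D$ into $B=\lceil\sqrt{2\mu\nu/\gamma}\rceil$ equal parts, and round a minimizer over $D$ to the resulting grid. Coordinates at an endpoint do not move, and the partial derivatives in the other coordinates vanish. Since $\Phi_W-\frac\mu2|x|^2$ is concave, rounding increases the value by at most $\frac\mu2\nu(s/B)^2\le\tau/4$.

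Number the slabs $1,\dots,L$ and fix a corner $x^0$ of $D$. Let $x^{[a,b]}$ equal $x$ on slabs $a,\dots,b$ and $x^0$ elsewhere. Then

$$\Phi_W(x)=\Phi_W(x^0)+\sum_{i=1}^L\big(\Phi_W(x^{[1,i]})-\Phi_W(x^{[1,i-1]})\big).$$

Replace the $i$th term by $\Phi_W(x^{[i-m,i]})-\Phi_W(x^{[i-m,i-1]})$. By (12) with $V=W$, this changes it by at most $Cs^2e^{-\alpha m}$. For $m=\lceil C\ln(L/\gamma)\rceil$ the total change is at most $\tau/4$. Evaluation errors add at most $\tau/4$.

The resulting function is within $\tau/2$ of $\Phi_W$ on the grid. It is a sum of $L$ terms, each depending on at most $m+1$ consecutive slabs. Dynamic programming minimizes it exactly, using tables with $L(B+1)^{n(m+1)}$ entries. Its minimum and minimizer have the required properties. $\square$

**Proof of Theorem 3.2(a).** Consider step $l$ of Algorithm 1, and suppose that some box of $\mathcal L$ contains $x^W$, as is true initially. Then $|U-\min\Phi_W|\le\tau$ and $\tilde x\in\mathcal S_{\eta_l}$. A piece containing $x^W$ has $\mathrm{MIN}\le U+2\tau$ and is kept, so the supposition persists.

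A piece that is kept has minimum at most $U+3\tau\le\min\Phi_W+\eta_l$. It therefore contains a level-$l$ cube, intersected with $\mathcal X_W$, that meets $\mathcal S_{\eta_l}$. Different pieces contain different cubes. By Lemma 3.6, after every round of cuts,

$$\mathbb E|\mathcal L|\le(1+1/\nu)^\nu\le e. \tag{23}$$

Each cut produces at most two pieces, so step $l$ calls MIN $O(\nu)$ times on average. Lemma 3.7 applies with $s=2s_l$ and $\gamma=(4C_0\nu)^{-2}$.

Next apply Lemma 3.3 with all weights equal to $\eta_{l_*}^{1/3}$. The growth inequality fails with probability at most $\nu\eta_{l_*}^{1/3}$, and $\mathcal X_W$ has diameter $C\sqrt L$. Hence

$$\mathbb E|\tilde x-x^W|\le CL^{3/2}\eta_{l_*}^{1/3}\le CL^{3/2}s_{l_*}^{2/3}.$$

By (12), the map $w_W$ is uniformly Lipschitz. The output of Algorithm 1 thus has mean error at most any prescribed fixed multiple of $\varepsilon$, for some

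$$l_*\le\tfrac32\log_2\varepsilon^{-1}+C\ln(2L). \tag{24}$$

By Theorem 3.1, (5) and the choice of $r$, the same holds for $\|\tilde w-w^*\|_i$ on every slab. Then (15) follows from (5) and (6).

Each evaluation of $\Phi_W$ takes $O(\ln(L/\varepsilon))$ projected gradient steps on $W$. We have $L\le3r=O(\ln^2\varepsilon^{-1})$, and every slab lies in at most three windows. The total expected cost is therefore at most $\Gamma(\varepsilon)$ sweeps. $\square$

### 3.4. Two-grid evaluation and complexity

We now move almost all evaluations to an intermediate grid. Choose $j$ with $2^j\le\delta^{-1/2}<2^{j+1}$, and put

$$k_c=2^jk,\qquad h_c=2^jh,\qquad \delta_c=k_c+h_c\le\delta^{1/2}.$$

For small $\delta$ this grid belongs to the hierarchy and has $O(\delta^{(d+1)/2}N)$ unknowns. Define $G^c(w;x)$, for fine-grid $w$, by replacing $\mathcal K,P$ in $G_W$ with their counterparts $\mathcal K_c,P_c$. Then

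$$G^c(w;x)=G^c(P_cw;x)+\tfrac\beta2\|w-P_cw\|^2. \tag{25}$$

This is the nonlinear analogue of the two-grid operator of [6]. Any positive order of approximation is sufficient here.

**Proposition 3.8.** *On a window of $L$ slabs and for $w\in\mathcal B$, the Hessian of $G_W-G^c$ with respect to $(w,x)$ has norm at most $CL\delta_c^{1/4}$.*

**Proof.** We first show that

$$\|\mathcal K-\mathcal K_c\|\le C\delta_c \tag{26}$$

uniformly in the window. Let $z=\mathcal Kv$. On each intermediate time step let $\bar z$ be its mean and $z^+$ its final value. Let $\mathcal R$ be the Ritz projection onto the intermediate spatial space, and $A_c=A_{h_c}$. Applying $P_c$ to the equation for $z$ gives $\partial_{k_c}P_cz^++A_c\mathcal R\bar z=P_cv$. Hence

$$\mathcal K_cv=P_cz^++\mathcal K_cA_c(\mathcal R\bar z-P_cz^+).$$

The operators $\mathcal K_c$ and $A_c$ commute on the intermediate space, and $\|A_c\mathcal K_c\|\le1$ by (6). Therefore

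$$\|z-\mathcal K_cv\|\le2\|z-P_cz^+\|+\|z-\mathcal R\bar z\|\le Ck_c\|\partial_kz\|+Ch_c\Big(\sum_i[z]_i^2\Big)^{1/2},$$

which proves (26). This settles the tracking and penalty terms, which are quadratic.

For the remaining term take $\|v\|=1$, and put

$$\phi_0=g(y),\qquad\phi_1=g'(y)z,\qquad\phi_2=g''(y)(z,z).$$

Define $\phi_a^c$ in the same way from $y_c=\mathcal K_cw$ and $z_c=\mathcal K_cv$. The functions $z,z_c$ are bounded in $L^2\cap L^6$ by $C$, and $y,y_c$ by $C\sqrt L$. Interpolation and (26) give

$$\|z-z_c\|_{L^4}\le C\delta_c^{1/4},\qquad \|y-y_c\|_{L^4}\le C\sqrt L\,\delta_c^{1/4}.$$

Since $g''$ is bounded and Lipschitz, $\|g''(y)-g''(y_c)\|_{L^6}\le C\|y-y_c\|^{1/3}$. Hölder's inequality now yields $\|\phi_a-\phi_a^c\|\le C\sqrt L\,\delta_c^{1/4}$ for $a=0,1,2$.

The $\phi_a^c$ are constant on intermediate time steps and vanish on $\partial\Omega$. We use the standard discrete Sobolev and inverse estimates

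$$\|z_c\|_{L^\infty(\Omega)}\le C\min\big(\|A_cz_c\|_\Omega,\ h_c^{-1/2}\|\nabla z_c\|_\Omega\big).$$

Together with $[y_c]_i+[z_c]_i\le C$ and (6), they give $\|\nabla\phi_a^c\|\le C\sqrt L\,h_c^{-1/2}$. Thus

$$\|P\phi_a-P_c\phi_a^c\|\le\|\phi_a-\phi_a^c\|+Ch_c\|\nabla\phi_a^c\|\le C\sqrt L\,\delta_c^{1/4}.$$

The second derivative of the control cost is $\beta\|v+P\phi_1\|^2+\beta(w+P\phi_0,P\phi_2)$, and likewise on the intermediate grid. Every factor has norm at most $C\sqrt L$, so the claim follows. $\square$

**Proof of Theorem 3.2(b).** Now $L=O(q^2\ln^2\delta^{-1})$. For small $\delta$, the bound of Proposition 3.8 is at most $\theta:=\delta^{1/9}\le\beta/8$.

We use the first order correction of multigrid optimization [15]. Given an *anchor* $(\hat w,\hat x)\in\mathcal B\times\mathcal X_W$, let $\hat G$ be $G^c$ plus the linear Taylor polynomial of $G_W-G^c$ at the anchor. Constructing $\hat G$ takes two fine-grid sweeps on $W$.

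Minimizing $\hat G(\cdot;x)$ over $\mathcal B$ then needs only intermediate-grid work. Indeed, let $f$ be the $w$-gradient of the Taylor polynomial. By (25), projected gradient iterates started at zero keep $(I-P_c)w$ proportional to $(I-P_c)f$ on each slab. One scalar per slab represents this component.

Say that the anchor has *radius* $\varrho$ for a box $D$ if

$$\|w_W(x)-\hat w\|+|x-\hat x|\le\varrho\qquad\forall x\in D .$$

The function $\hat G(\cdot;x)$ is $\beta/8$-strongly convex, and at $w_W(x)$ its gradient differs from that of $G_W$ by at most $\theta\varrho$. So its minimizer is within $8\theta\varrho/\beta$ of $w_W(x)$. Both minimizers are within $2\varrho$ of the anchor, so the two minimal values differ by at most $2\theta\varrho^2$.

Put $b=\lfloor\frac1{36}\log_2\delta^{-1}\rfloor$, so that $2^b\le\theta^{-1/4}$. At the start of each step $l$ divisible by $b$, we give every box of $\mathcal L$ a new anchor of radius $C_2\sqrt L\,s_l$. Pieces inherit the anchor of their box. For $l=0$ the anchor $(0,0)$ serves if $C_2$ is large.

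Suppose such anchors are available at step $l$, and let $l\le l'\le l+b$. The errors in values and minimizers are then at most

$$2C_2^2L\theta^{1/2}s_{l'}^2\qquad\text{and}\qquad 8\beta^{-1}C_2\sqrt L\,\theta^{3/4}s_{l'} .$$

Lemma 3.7 requires values to accuracy $cs_{l'}^2/L^3$. For small $\delta$, the first error is below half of this tolerance and the second is below $s_{l'}$. All evaluations can therefore be made with $\hat G$, and $w_W(x)$ can be found to within $2s_{l'}$.

At step $l'=l+b$, pick $\hat x$ in each box and take this approximation of $w_W(\hat x)$ as $\hat w$. Since $w_W$ is Lipschitz, the new radius is at most $(2+C\sqrt L)s_{l'}$, with $C$ independent of $C_2$. This closes the induction for a fixed large $C_2$.

By (24), $l_*/b\le80q$ for small $\delta$. By (23), each window needs on average at most $e(80q+1)$ anchors. The windows overlap at most threefold, which gives the bound $c_*q$ on fine-grid sweeps. By the proof of part (a), the remaining expected work is $O\big(\Gamma(\delta^q)\delta^{(d+1)/2}N\big)=O(\delta N)$. $\square$

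## 4. Control constraints

Sections 3.2 and 3.3 never differentiate $F_W$ twice, so they also apply when constraints are active.

Assume in addition that $z\cdot g'(y)z\ge0$ for all $y,z$, and let $\chi$ be the indicator function of a measurable subset of $Q$. Controls are now constant on the fine cells and lie in

$$\mathcal B=\{u:\ u_a\le u\le u_b\},$$

where $u_a\le u_b$ are cellwise constant and bounded by $R$ in modulus. Taking $u_a=u_b=0$ on some cells restricts the control region. Consider

$$\min_{u\in\mathcal B}\ \tfrac12\|\chi(y-\bar y_d)\|^2+\tfrac\beta2\|u\|^2-(\xi,u),\qquad\partial_ky+A_hy+Pg(y)=Pu. \tag{27}$$

The noise now perturbs the control cost, and a sweep is a solve of the semilinear state equation or of its adjoint.

**Theorem 4.1.** *Let $\bar y_d$ and $\xi$ be as in Assumption (N), with a suitable $\kappa>0$ independent of $T,k,h$. Then Theorems 3.1 and 3.2(a) hold for (27).*

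**Proof.** Take $w=u$, let $\hat J$ be the cost in (27) without the noise, and replace $\pi\mathcal K$ by $\pi$ in Section 2.3. It suffices to verify (8) and the two decay estimates used in Lemma 2.4.

For a bounded matrix field $a$ with $z\cdot az\ge0$, let $\mathcal K_a=(\partial_k+A_h+Pa)^{-1}P$ and $z=\mathcal K_av$. Testing with $z^m$ gives

$$(1+k\lambda_1)\|z^m\|_\Omega\le\|z^{m-1}\|_\Omega+k\|(Pv)^m\|_\Omega .$$

This yields decay at rate $2\alpha_0$ in $L^2$. Since $z=\mathcal K(v-az)$, the second estimate in (6) holds for $\mathcal K_a$. States and differences of states solve equations of this form, by the mean value formula.

With $a=g'(y)$, $z=\mathcal K_av$ and $\varphi=\mathcal K_a^*\chi(y-\bar y_d)$, we have $\|\varphi\|_i\le C$ and

$$\hat J''(u)(v,v)=\beta\|v\|^2+\|\chi z\|^2-\big(\varphi,g''(y)(z,z)\big).$$

This gives the decay of the Hessian blocks. As in Proposition 2.3, it also gives the lower bound $\frac\beta2\|v\|^2-C\|z\|^2$. Now $\mathcal K_a=(I-\mathcal K_aa)\mathcal K$, and (7) holds for $\mathcal K^*$ by time reversal. Hence $\|z\|\le C|\pi v|+C(K+H)\|v\|$, and the analogue of (8) follows.

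For (14), let $y$ and $\hat y$ be the states of $u$ on $W$ and of $u|_V$ on $V$. Then $[y-\hat y]_l\le Ce^{-\alpha_0d_l}$ for $l\in V$. Let $z,\hat z$ be the linearized states for a direction $\phi$ of norm one in slab $j$. On $V$,

$$z-\hat z=-\mathcal K_{g'(y)}\big((g'(y)-g'(\hat y))\hat z\big),$$

and the source has norm at most $Ce^{-\alpha_0d_l}e^{-\alpha_0|l-j|}$ on slab $l$. Inserting these bounds into $\hat J'(u)\phi=\beta(u,\phi)+(\chi(y-\bar y_d),z)$ and summing over the slabs gives (14).

The remaining arguments are unchanged, with $\tilde y$ computed from $\tilde u$ by the state equation. $\square$

## 5. Conclusions and future work

Coarsening in space and time reduces a nonconvex parabolic control problem exactly to a chain of fixed width. Under Assumption (N), the discrete global minimizer is local in time and can be computed to any fixed power of $k+h$, in the mean, at the expected cost of a bounded number of heat solves on any horizon.

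These are complexity results, and we report no computations. The constants produced by the proofs are at least exponential in $n$ and $1/\sigma$, so the threshold $\delta_0$ is far from practical. An implementation would have to choose its windows and pruning tolerances adaptively. We make no claim for unperturbed data, and with control constraints we have proved only the almost linear bound.

Natural next questions are whether the dependence on $1/\sigma$ can be made polynomial, whether the decay in Theorem 3.1 is exponential in $r$, and whether it leads to optimal order discretization error estimates that are uniform in $T$.
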